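\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsG}{\boldsymbol{G}}
\newcommand{\bsX}{\boldsymbol{X}}
\newcommand{\bsY}{\boldsymbol{Y}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\bsell}{\boldsymbol{\ell}}
\newcommand{\bskappa}{\boldsymbol{\kappa}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\rd}{\,\mathrm{d}}

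\title{Symmetric outliers and confidence intervals\\ for linearly scrambled nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Student's $t$ intervals from $R$ replicates of a linearly scrambled net of $n$ points work well, although the central limit theorem can fail whenever $R=o(n)$. We bound their coverage uniformly in $n$, for base $2$ and infinite precision. The main step shows that, for any square integrable integrand and any generator matrices, the outliers caused by the scrambling matrices are nearly symmetric. Let $R\to\infty$, however slowly, with the dimension and the quality parameter bounded. Then an interval of nominal level $1-\alpha$, extended by a margin, misses with probability at most $3.18\alpha+o(1)$. A slightly widened sign-flip interval with the same margin misses with probability at most $\alpha+o(1)$. The margin need only dominate the standard error left after removing $o(nR)$ Walsh terms from the integrand, and $o(nR)$ cannot be replaced by $O(nR)$. No margin is needed for polynomials of bounded degree, in any dimension and for any generator matrices, or, in probability, for Mat\'ern sample paths.
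\end{abstract}

\section{Introduction}

We study confidence intervals formed from $R$ independent replicates of a randomized quasi-Monte Carlo (RQMC) estimate. Each replicate uses a digital net of $n$ points with the random linear scramble of \cite{mato}. In the simulations of \cite{ci4rqmc}, the usual Student's $t$ interval was very reliable, even when the replicates were far from Gaussian.

Pan and Owen \cite{skew} looked for an explanation in the skewness of one replicate, which they bounded for smooth integrands. They pointed out that this does not bound the coverage error. The classical bounds need standardized absolute moments, and rare outliers make those diverge with $n$. They asked for an analysis that treats $R$ and $n$ together. They also suggested a mechanism: good coverage could come from outliers that are symmetric, even if the rest of the distribution is not.

Other results leave this question open. Nakayama and Tuffin \cite{naka} obtain valid intervals from a central limit theorem by letting $R$ grow like a power of $n$. Some such growth is unavoidable on that route, because for $f(x)=x$ the $t$ statistic has no Gaussian limit when $R=o(n)$. The theorem of Loh \cite{loh} is for a different scramble. The guaranteed intervals in \cite{jain} need known bounds on the integrand, and they shrink more slowly than the RQMC error. The closest work is by Pan \cite{panquant}. He shows that quantile intervals are asymptotically valid with $R$ fixed, for a class of infinitely differentiable integrands and under conditions on the generator matrices. See \cite{owensurvey} for a survey.

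We prove a form of the suggested mechanism for every $f\in L^2[0,1]^s$ and all base $2$ generator matrices. Given the scrambling matrices, the error is an exactly symmetric term plus a remainder. Theorem~\ref{thm:outlier} shows that the conditional variance of the remainder has lighter tails, by a power, than that of the error. The reason is that when the matrices are unusually bad, nearly all of the conditional variance comes from Walsh indices that share a leading bit. Changing one bit of the digital shift reverses all of those terms at once.

We then bound the coverage. Let $N=nR$, and let $\bar\mu$ and $\hat\sigma^2$ be the sample mean and variance of the replicates. Let $g$ be any Walsh polynomial with at most $J$ terms. For a $(t,m,s)$-net and $z,w>0$, Theorem~\ref{thm:cover} gives
$$
\Pr\Bigl(|\bar\mu-\mu|>\frac{z\hat\sigma}{\sqrt R}+w\Bigr)
\le 3.18\times2\Phi(-z)+C\Bigl(\frac1R+\frac JN+\frac{\Vert f-g\Vert_2^2}{Nw^2}\Bigr)^{c}.
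$$
Here $\mu$ is the integral, $\Phi$ is the standard Gaussian distribution function, and $C,c>0$ depend only on $s$, $t$ and $z$. No smoothness is assumed, and neither is a lower bound on the variance. The function $g$ appears only in the analysis. The factor $3.18$ disappears for the sign-flip interval of Hartigan \cite{hart}, if that interval is widened by $w$ and by an arbitrarily small fixed multiple of $\hat\sigma/\sqrt R$. These bounds are informative only as $R\to\infty$, but no relation between $R$ and $n$ is required.

Section~\ref{sec:back} gives our notation and some known inequalities. Section~\ref{sec:out} proves the theorem on outliers. Section~\ref{sec:asym} uses it to compare the replicates to exactly symmetric ones, and Section~\ref{sec:cover} derives the coverage bounds. Section~\ref{sec:ex} treats polynomials, integrands with jumps or kinks, and Gaussian random fields. It also shows that the ratio $J/N$ and the margin $w$ are needed, and that no factor below $3.15$ works for all $z$. Section~\ref{sec:disc} describes what remains open.

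\section{Background and notation}\label{sec:back}

We write $\natu_0=\{0,1,2,\dots\}$ and $1{:}s=\{1,\dots,s\}$. The integrand $f\in L^2[0,1]^s$ is real valued with integral $\mu$. The letters $C$ and $c$ denote positive constants that may change from line to line. We make frequent use of
$$\phi(x)=\frac{x}{1+x},\qquad x\ge0.$$
It is increasing, concave and subadditive, and $\min(1,x)/2\le\phi(x)\le\min(1,x)$.

\subsection{The scrambled points}

Let $n=2^m$ with $m\ge1$, and let $C_1,\dots,C_s\in\{0,1\}^{m\times m}$ be fixed generator matrices. An arrow denotes a vector of binary digits. Digit $\ell$ has weight $2^{\ell-1}$ for an integer and $2^{-\ell}$ for a number in $[0,1)$. For $0\le i<n$, the point $\bsx_i$ has components given by
$$\vec x_{ij}=M_jC_j\vec i+\vec D_j \pmod 2.$$
The matrix $M_j\in\{0,1\}^{\infty\times m}$ is lower triangular with unit diagonal. Its entries below the diagonal and the entries of the shift $\vec D_j$ are fair bits, all independent, including across $j$. We write $\cm=(M_1,\dots,M_s)$. The estimate is $\hat\mu=(1/n)\sum_if(\bsx_i)$, its error is $X=\hat\mu-\mu$, and its variance is $\sigma^2(f)$.

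\subsection{Walsh decomposition}

For $\bsk\in\natu_0^s$ let $\wal_{\bsk}(\bsx)=(-1)^{\sum_j\vec k_j^\tran\vec x_j}$, and let $\hat f(\bsk)$ be the coefficient of $f$ on this orthonormal basis \cite{dick}. Put
$$Z(\bsk)=\mathbf 1\Bigl\{\sum_{j=1}^s\vec k_j^\tran M_jC_j=\bszero\bmod2\Bigr\}
\quad\text{and}\quad S(\bsk)=(-1)^{\sum_j\vec k_j^\tran\vec D_j}.$$
We call $\bsk\ne\bszero$ a \emph{hit} if $Z(\bsk)=1$. As in \cite{superpoly},
\begin{equation}\label{eq:decomp}
X=\sum_{\bsk\ne\bszero}Z(\bsk)S(\bsk)\hat f(\bsk)
\end{equation}
in mean square, conditionally on $\cm$. This extends from Walsh polynomials to $L^2$ because each $\bsx_i$ is uniform given $\cm$. The signs $S(\bsk)$ are orthonormal and independent of $\cm$. Hence $\e(X\mid\cm)=0$ and
$$V:=\e(X^2\mid\cm)=\sum_{\bsk\ne\bszero}Z(\bsk)\hat f(\bsk)^2.$$
We measure how often $V$ reaches the scale $b^2>0$ by
$$\Lambda(b)=\e\,\phi(V/b^2).$$
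This is continuous and nonincreasing in $b$, and it is at most $\sigma^2(f)/b^2$. We write $V_g$ and $\Lambda_g$ when the integrand is $g$.

Let $\kappa_j$ be the set of positions of nonzero bits of $k_j$, and let $\lceil\kappa_j\rceil$ be its largest element, or $0$ if $k_j=0$. The \emph{level} of $\bsk$ is $\lceil\bskappa\rceil=(\lceil\kappa_1\rceil,\dots,\lceil\kappa_s\rceil)$. The \emph{leaders} of $\bsk$ are the pairs $(j,\lceil\kappa_j\rceil)$ with $k_j>0$. The total number of nonzero bits is $\Vert\bskappa\Vert_0$. Bitwise addition modulo $2$ is denoted by $\oplus$.

We say that $f$ has \emph{order} $d\ge1$ if every $\bsk$ with $\hat f(\bsk)\ne0$ has at most $d$ leaders. This means that $f$ is a sum of functions of at most $d$ variables each. Every $f$ has order $s$.

\subsection{Hit probabilities}

We say that the net has \emph{quality $t$ up to order $d$} if the first $\ell_j$ rows of the matrices $C_j$, taken together, are linearly independent modulo $2$ whenever $\bsell\in\natu_0^s$ has at most $d$ nonzero entries and $\Vert\bsell\Vert_1\le m-t$. For $d=s$ this defines a digital $(t,m,s)$-net. The next lemma collects facts that are essentially in \cite{skew,superpoly}.

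\begin{lemma}\label{lem:hits}
Let the net have quality $t$ up to order $d$, and put $\Gamma=2^{t+d}$. Let $\bsk\ne\bszero$ have level $\bsell$ and at most $d$ leaders.
\begin{enumerate}
\item[(a)] The probability $p(\bsk)=\e Z(\bsk)$ depends only on $\bsell$. It is $0$ or lies in $[1/n,\Gamma/n]$.
\item[(b)] $Z(\bsk)$ is independent of the collection of all $Z(\bsk\oplus\bsk')$ with $\bsk'$ of level $\bsell$. For such $\bsk'\ne\bsk$, we have $\e(Z(\bsk)Z(\bsk'))\le p(\bsk)\Gamma/n\le\Gamma p(\bsk)p(\bsk')$.
\item[(c)] If $\Vert\bsell\Vert_1\le m+h$ with $h\ge0$, then at most $2^{t+h}$ hits have level $\bsell$.
\end{enumerate}
\end{lemma}
\begin{proof}
The indices of level at most $\bsell$, componentwise, form a vector space of dimension $\Vert\bsell\Vert_1$. The map $\bsk\mapsto\sum_j\vec k_j^\tran M_jC_j$ takes it onto the span of the first $\min(\ell_j,m)$ rows of the $C_j$. That span has dimension at least $\min(\Vert\bsell\Vert_1,m-t)$. This proves (c), and it shows that $p(\bsk)=0$ when $\Vert\bsell\Vert_1\le m-t$.

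Now condition on the first $\ell_j-1$ rows of $M_j$ for each $j$ with $\ell_j>0$. Then $\sum_j\vec k_j^\tran M_jC_j$ is uniform on an affine subspace of $\{0,1\}^m$ that depends only on $\bsell$. Its direction is spanned by the first $\min(\ell_j-1,m)$ rows of those $C_j$. So its dimension is at least $m-t-d$ when $\Vert\bsell\Vert_1>m-t$, proving (a). The rows on which we conditioned determine every $Z(\bsk\oplus\bsk')$. Because $Z(\bsk)Z(\bsk')=Z(\bsk)Z(\bsk\oplus\bsk')$, part (b) follows.
\end{proof}

In particular, a $(t,m,s)$-net has
\begin{equation}\label{eq:gain}
\sigma^2(f)\le2^{t+s}\Vert f\Vert_2^2/n.
\end{equation}

\subsection{Three inequalities}

\begin{lemma}\label{lem:bonami}
Let $G=\sum_{\bsk}c_{\bsk}S(\bsk)$, where the square summable coefficients may depend on $\cm$ and every index has at most $d$ leaders. Let $G_{\bsell}$ be the sum of the terms of level $\bsell$. Then
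$$\Vert G\Vert_3^2\le2^d\sum_{\bsell}\Vert G_{\bsell}\Vert_3^2,$$
both unconditionally and given $\cm$. If every index has $\Vert\bskappa\Vert_0\le h$, then $\Vert G\Vert_3^2\le2^h\sum_{\bsk}c_{\bsk}^2$ given $\cm$.
\end{lemma}
\begin{proof}
The second claim is the inequality of Bonami \cite{bonami}. Its two point case is $(|x+y|^3+|x-y|^3)/2\le(x^2+2y^2)^{3/2}$. With Minkowski's inequality, this gives $\Vert F+\varepsilon F'\Vert_3^2\le\Vert F\Vert_3^2+2\Vert F'\Vert_3^2$ for a fair sign $\varepsilon$ independent of $(F,F')$. For a finite sum, apply this to the last digit of $\vec D_1$ that appears in $G$, then to the last one that appears in $F$, and so on. Repeat within each resulting piece for $\vec D_2,\dots,\vec D_s$. Each level gets one factor of $2$ per leader. Fatou's lemma handles infinite sums.
\end{proof}

\begin{lemma}\label{lem:known}
(a) Let $E_1,\dots,E_q$ be events determined by $q\ge2$ independent random elements, where $E_i$ does not depend on element $i$. Then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/(q-1)}$.

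(b) Let $\varepsilon_r$ be independent fair signs and let $\sum_ra_r^2\le1$. Then for $z>0$,
$$\Pr\Bigl(\Bigl|\sum_r\varepsilon_ra_r\Bigr|\ge z\Bigr)\le2c_*\Phi(-z),\quad\text{where}\quad c_*=\frac1{4\Phi(-\sqrt2)}<3.18.$$
\end{lemma}
\begin{proof}
Part (a) is the Loomis--Whitney inequality for product measures \cite{finner}. Part (b) is due to Bentkus and Dzindzalieva \cite{bent}.
\end{proof}

\section{Outliers}\label{sec:out}

In this section the generator matrices are arbitrary and all constants are absolute. Let $V_{j,\ell}$ be the part of $V$ from indices that have the leader $(j,\ell)$. Choose a leader $(j^*,\ell^*)$ maximizing $V_{j,\ell}$, breaking ties by a fixed rule. This choice depends only on $\cm$. Let $X^{\mathrm{sym}}$ be the sum of those terms of \eqref{eq:decomp} that have this leader. Changing digit $\ell^*$ of $\vec D_{j^*}$ negates $X^{\mathrm{sym}}$. Therefore $X^{\mathrm{sym}}$ is exactly symmetric given $\cm$. The remainder has conditional variance
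$$U:=\e\bigl((X-X^{\mathrm{sym}})^2\mid\cm\bigr)=V-\max_{j,\ell}V_{j,\ell}.$$

\begin{theorem}\label{thm:outlier}
Let $f\in L^2[0,1]^s$ have order $d$, and put
\begin{equation}\label{eq:beta}
q=\min(s,12d^3)\quad\text{and}\quad\beta=\frac1{3q-1}.
\end{equation}
There is an absolute constant $C$ such that for all $m$, all generator matrices and all $b>0$,
$$\e\bigl(\phi(U/b^2)^2\bigr)\le Cq\,\Lambda(b)^{1+\beta}.$$
\end{theorem}

For example, $\Pr(U>x\sigma^2(f))\le4Cqx^{-1-\beta}$ for all $n$ and all $x>0$. No such bound holds for $V$. With $s=1$, $C_1=I_m$ and $f(x)=x$, we have $V\ge(3n/4)\sigma^2(f)$ with probability at least $1/n$.

Within one coordinate, indices with different leaders are scrambled independently of each other. That observation is behind Lemma 2 of \cite{skew}. It holds only for pairs, however, and we need a statement about two whole families of indices. The next two lemmas supply one. The recursion that they use is the series and parallel rule for conductances, which Lyons \cite{lyons} used to study independent percolation on trees.

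\begin{lemma}\label{lem:parallel}
Let $Y_1,\dots,Y_L\ge0$ be bounded and pairwise independent, and define $y_i$ by $\phi(y_i)=\e\phi(Y_i)$. Then $\e\phi(\sum_iY_i)\ge\phi(\sum_iy_i)$.
\end{lemma}
\begin{proof}
Put $Y=\sum_iY_i$, $y=\sum_iy_i$,
$$G=\sum_i(1+y_i)\phi(Y_i)\quad\text{and}\quad H=\sum_i\frac{(1+y_i)^2Y_i}{(1+Y_i)^2}.$$
By Cauchy--Schwarz $G^2\le HY$, which we can write as $G^2\le\phi(Y)(G^2+H)$. A second application gives $(\e G)^2\le\e\phi(Y)\,\e(G^2+H)$. Now $\e G=y$. Using $\phi(x)^2+x/(1+x)^2=\phi(x)$ and pairwise independence,
$$\e(G^2+H)=\sum_{i\ne i'}y_iy_{i'}+\sum_iy_i(1+y_i)=y^2+y.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:two}
Let $W$ and $W'$ each be a finite sum of the form $\sum_{(j,k)}w_{j,k}(\vec k^\tran M_j\bmod 2)$, over pairs with $j\in1{:}s$ and $k\ge1$, for nonrandom functions $w_{j,k}\ge0$. Suppose that no leader $(j,\lceil\kappa\rceil)$ occurs in both sums. Then
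$$\e\bigl(\phi(W)\phi(W')\bigr)\le C\bigl(\e\phi(W)\,\e\phi(W')\bigr)^{3/4}.$$
\end{lemma}
\begin{proof}
We reveal the columns of the scrambling matrices from right to left. For $0\le i\le m$, let $\cf_i$ be generated by the columns numbered above $i$. Group the pairs in $W$ into classes at stage $i$ according to $j$ and $\lfloor k/2^i\rfloor$. Entries $i+1,\dots,m$ of $\vec k^\tran M_j$ are the same throughout a class $P$, and they are $\cf_i$ measurable. For $i\ge1$, entry $i$ is bit $i$ of $k$ plus
$$\sum_{\ell\in\kappa,\,\ell>i}M_j(\ell,i)\bmod2.$$
This last bit is also the same throughout $P$, and we encode it as a sign $\varepsilon_P$. It is constant if $\lfloor k/2^i\rfloor=0$. The other classes correspond to distinct nonzero linear forms in the random entries of the $i$'th columns. Their signs are therefore fair and pairwise independent given $\cf_i$. Each such class determines its leader, so this remains true when we pool the classes of $W$ and $W'$.

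At stage $0$ each class is one pair, and we let $y_0(P)$ be its term in $W$. For a class $P$ at stage $i\ge1$, let $Y_i(P)$ be the sum of $y_{i-1}(P')$ over the stage $i-1$ classes $P'\subseteq P$. Define $y_i(P)$ by
$$\phi(y_i(P))=\e\bigl(\phi(Y_i(P))\mid\cf_i\bigr).$$
By induction, $y_i(P)$ is a function of the common entries $i+1,\dots,m$ of that class, and $Y_i(P)$ is a function of those entries and $\varepsilon_P$. Thus $Y_i(P)=x_P+\varepsilon_Pe_P$ for $\cf_i$ measurable $x_P$ and $e_P$ with $|e_P|\le x_P$. We take $e_P=0$ when the sign is constant. Direct calculation gives
\begin{equation}\label{eq:rec}
y_i(P)=x_P-\frac{e_P^2}{1+x_P}\ge\phi(x_P).
\end{equation}
Put $\Sigma_i=\sum_Py_i(P)$. Then $\Sigma_0=W$ and $\Sigma_m$ is nonrandom. Lemma~\ref{lem:parallel} gives $\e(\phi(\Sigma_{i-1})\mid\cf_i)\ge\phi(\Sigma_i)$, and so
\begin{equation}\label{eq:start}
\phi(\Sigma_m)\le\e\phi(W).
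\end{equation}
Define $\Sigma_i'$ from $W'$ in the same way.

Let $a=1/320$. If $\Sigma_m>a$, then $\e\phi(W)\ge\phi(a)$ and the lemma follows from $\phi(W)\le1$. The same holds if $\Sigma'_m>a$, so suppose that both are at most $a$. As $i$ decreases, freeze each process when it first exceeds $a$, and call the results $\tilde\Sigma_i$ and $\tilde\Sigma_i'$. We claim that
\begin{equation}\label{eq:super}
\e\bigl((\tilde\Sigma_{i-1}\tilde\Sigma'_{i-1})^{3/4}\mid\cf_i\bigr)\le(\tilde\Sigma_i\tilde\Sigma_i')^{3/4}.
\end{equation}

If the first process is positive and not frozen at stage $i$, write $\tilde\Sigma_{i-1}=x(1+\xi)$ with $x=\sum_Px_P$ and $\xi=\sum_P\varepsilon_Pe_P/x$. Put $v=\e(\xi^2\mid\cf_i)=\sum_Pe_P^2/x^2$. Since $y_i(P)\le1/2$, equation \eqref{eq:rec} gives $x_P\le2y_i(P)$. Hence $x\le2a$ and
\begin{equation}\label{eq:drift}
\tilde\Sigma_i\ge x-x^2v\ge x(1-v/160).
\end{equation}
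Otherwise take $x=\tilde\Sigma_i$ and $\xi=v=0$, and the same relations hold. Define $x'$, $\xi'$ and $v'$ likewise. Given $\cf_i$, the variables $\xi,\xi'\in[-1,1]$ have mean zero and are uncorrelated.

Taylor's theorem gives $(1+\xi)^{3/4}\le1+3\xi/4-\xi^2/32$ on $[-1,1]$. Multiplying two of these inequalities, and using $1+3\xi/4-\xi^2/64\ge1/5$, we get
$$(1+\xi)^{3/4}(1+\xi')^{3/4}\le\Bigl(1+\frac{3\xi}4\Bigr)\Bigl(1+\frac{3\xi'}4\Bigr)-\frac{\xi^2+\xi'^2}{160}.$$
So the left side of \eqref{eq:super} is at most $(xx')^{3/4}(1-(v+v')/160)$. By \eqref{eq:drift} the right side is at least this large, which proves the claim.

Finally, $\phi(W)\le(\tilde\Sigma_0/a)^{3/4}$ whether or not the process was frozen, and similarly for $W'$. Therefore $\e(\phi(W)\phi(W'))\le a^{-3/2}(\Sigma_m\Sigma_m')^{3/4}$. By \eqref{eq:start}, $\Sigma_m\le2\e\phi(W)$ and $\Sigma_m'\le2\e\phi(W')$.
\end{proof}

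\begin{proof}[Proof of Theorem~\ref{thm:outlier}]
By scaling we take $b=1$ and write $\Lambda=\Lambda(1)$, which we may assume is positive. By dominated convergence we may assume that $f$ has finitely many Walsh terms. Suppose first that $1{:}s$ is partitioned into $q$ blocks, some possibly empty, and that each index of $f$ has at most one leader in each block.

Fix a block $I$, and let $\e_I$ denote expectation over the $M_j$ with $j\in I$, holding the others fixed. Write $V=V_0+V_1$, where $V_1=\sum_{j\in I}\sum_\ell V_{j,\ell}$ and $V_0$ does not depend on those $M_j$. Let $U_1$ be $V_1$ minus its largest term, so that $U\le V_0+U_1$. Assign each leader $(j,\ell)$ with $j\in I$ to one of two groups by an independent fair coin. Let $W$ and $W'$ be the sums of $V_{j,\ell}$ over the groups. The average of $WW'$ over the coins is
$$\frac14\sum_{j\in I}\sum_\ell V_{j,\ell}(V_1-V_{j,\ell})\ge\frac{V_1U_1}4.$$
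One of $W$ and $W'$ is at most $U_1$, so $(1+W)(1+W')\le(1+V_1)(1+U_1)$. Hence the average of $\phi(W)\phi(W')$ is at least $\phi(V_1)\phi(U_1)/4\ge\phi(U_1)^2/4$. Lemma~\ref{lem:two} applies under $\e_I$ for each outcome of the coins. With $\Lambda_I=\e_I\phi(V)\ge\phi(V_0)$, we obtain
$$\e_I\bigl(\phi(U)^2\bigr)\le2\phi(V_0)^2+2\e_I\bigl(\phi(U_1)^2\bigr)\le C\Lambda_I^{3/2}.$$

This is the desired bound if $q=1$. For $q\ge2$, note that $\Lambda_I$ has mean $\Lambda$ and does not depend on block $I$. For $\tau>0$, Lemma~\ref{lem:known}(a) and Markov's inequality give
\begin{align*}
\e\bigl(\phi(U)^2\bigr)&\le\sum_I\e\bigl(\phi(U)^2\mathbf 1\{\Lambda_I\le\tau\}\bigr)+\Pr(\Lambda_I>\tau\text{ for all }I)\\
&\le Cq\tau^{1/2}\Lambda+(\Lambda/\tau)^{q/(q-1)}.
\end{align*}
With $\tau=\Lambda^{2\beta}$, both terms are multiples of $\Lambda^{1+\beta}$. Taking singleton blocks proves the theorem when $q=s$.

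When $q=12d^3$ we use color coding \cite{alon}. Put each coordinate in one of $q$ blocks, independently and uniformly. Delete the Walsh terms having two leaders in one block, and let $\tilde V$, $\tilde V_{j,\ell}$ and $\tilde U$ refer to what is left. Each term is deleted with probability at most $d^2/(2q)$.

Fix $\cm$ with $V>0$. Because $\sum_{j,\ell}V_{j,\ell}\le dV$, at most $2d$ leaders have $V_{j,\ell}\ge V/2$. Consider the sum $V$ and the sums $V-V_{j,\ell}$ for those leaders. By Markov's inequality, each one loses more than a quarter of its value with probability at most $2d^2/q$. So none does, with probability at least $1-(2d+1)2d^2/q\ge1/2$. In that event $\tilde V-\tilde V_{j,\ell}\ge3U/4$ for those leaders, and $\tilde V-\tilde V_{j,\ell}\ge V/4$ for all others. Hence $\tilde U\ge U/4$. It follows that $\phi(U)^2$ is at most $32$ times the average of $\phi(\tilde U)^2$ over partitions. The bound already proved applies to each partition, and $\tilde V\le V$.
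\end{proof}

\section{Asymmetry}\label{sec:asym}

Theorem~\ref{thm:outlier} concerns outliers due to $\cm$. The shift can also produce outliers, by moving a point onto a narrow spike of $f$, and those need not be symmetric. A narrow spike requires many Walsh terms, which motivates the next definition.

For $h\in\natu_0$ and $J\ge0$, let $\cg(d,h,J)$ be the set of $g\in L^2[0,1]^s$ of order $d$ that have at most $J$ nonzero Walsh coefficients outside the set
\begin{equation}\label{eq:free}
\bigl\{\bsk\bigm|\Vert\bskappa\Vert_0\le h\ \text{ or }\ \Vert\lceil\bskappa\rceil\Vert_1\le m+h\bigr\}.
\end{equation}
The sizes of the coefficients are not restricted. In this section and the next, the net has quality $t$ up to order $d$, the exponent $\beta$ is from \eqref{eq:beta}, and $\omega=1+J/n$. Constants depend only on $d$, $t$ and $h$ unless we say otherwise.

\begin{lemma}\label{lem:third}
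There are constants $K\ge1$, $c_0\in(0,1]$ and $C$ for which the following holds. Let $f\in\cg(d,h,J)$ have $\rho:=\omega\Lambda(1)\le c_0$. Then there are an event $\cb$ and a random variable $B\ge0$, both determined by $\cm$, such that
$$\e(|X|^3\mid\cm)\le KV^{3/2}+B\ \text{ outside }\cb,\quad\text{and}\quad\Pr(\cb)+\e B\le C\rho^{1/5}\Lambda(1).$$
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda(1)$, assume $\Lambda>0$, and put $\theta=\Lambda\rho^{-2/5}$. Let $A_{\bsell}$ be the set of indices of level $\bsell$ outside \eqref{eq:free} with $p(\bsk)\hat f(\bsk)\ne0$. The \emph{head} of $A_{\bsell}$ consists of its $\lfloor\theta n\rfloor$ indices with the largest $|\hat f(\bsk)|$, or all of them if there are fewer. The rest is its \emph{tail}. Split \eqref{eq:decomp} into four sums: $X^{(1)}$ over indices with $\Vert\bskappa\Vert_0\le h$, $X^{(2)}$ over the rest of \eqref{eq:free}, $X^{(3)}$ over the heads and $X^{(4)}$ over the tails.

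Given $\cm$, Lemma~\ref{lem:bonami} yields $\Vert X^{(1)}\Vert_3^2\le2^hV$. By Lemma~\ref{lem:hits}(c) and Cauchy--Schwarz, the square of each level of $X^{(2)}$ is at most $2^{t+h}$ times its conditional variance. So $\Vert X^{(2)}\Vert_3^2\le2^{d+t+h}V$ given $\cm$.

Let $\cb$ be the event that some head contains three distinct hits $\bsk,\bsk',\bsk''$ for which $\bsk\oplus\bsk'$ and $\bsk\oplus\bsk''$ have the same level. Applying Lemma~\ref{lem:hits}(b) twice, any one such triple consists of hits with probability at most $(\Gamma/n)^3$. There are at most $J(\theta n)^2$ triples, so
$$\Pr(\cb)\le\Gamma^3\omega\theta^2=\Gamma^3\rho^{1/5}\Lambda.$$
Outside $\cb$, take a head containing a hit $\bsk$ and multiply its sum by $S(\bsk)$. The absolute value is unchanged, and the resulting sum has at most one term at each level. By Lemma~\ref{lem:bonami}, its squared conditional $3$-norm is at most $2^d$ times its conditional variance. A second use of that lemma gives $\Vert X^{(3)}\Vert_3^2\le4^dV$ given $\cm$. We may therefore take $B=4\e(|X^{(4)}|^3\mid\cm)$, and it remains to bound $\e|X^{(4)}|^3$.

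Let $\tau_{\bsell}$ be the largest $|\hat f(\bsk)|$ in the tail of $A_{\bsell}$, or $0$ if that tail is empty. For $\bsk\in A_{\bsell}$ put $a_{\bsk}=\min(|\hat f(\bsk)|,\tau_{\bsell})$, and define
$$W_{\bsell}=\sum_{\bsk\in A_{\bsell}}Z(\bsk)a_{\bsk}^2,\qquad\sigma_{\bsell}^2=\e W_{\bsell},\qquad W=\sum_{\bsell}W_{\bsell}\le V.$$
If $\tau_{\bsell}>0$, then more than $\theta n$ indices have $a_{\bsk}=\tau_{\bsell}$, each with $p(\bsk)\ge1/n$. Thus $\tau_{\bsell}^2\le\sigma_{\bsell}^2/\theta$. By Lemma~\ref{lem:hits}(b),
$$\e W_{\bsell}^2\le\tau_{\bsell}^2\sigma_{\bsell}^2+\Gamma\sigma_{\bsell}^4\le(\theta^{-1}+\Gamma)\sigma_{\bsell}^4.$$
Minkowski's inequality gives $\e W^2\le(\theta^{-1}+\Gamma)(\e W)^2$, and then
$$(\e W)^2\le\e\phi(W)\,\e(W+W^2)\le\Lambda\,\e W+(\rho^{2/5}+\Gamma\rho)(\e W)^2.$$
For small enough $c_0$ this shows that $\sum_{\bsell}\sigma_{\bsell}^2=\e W\le2\Lambda$.

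Level $\bsell$ of $X^{(4)}$ is bounded in absolute value by $\sum_{\bsk\in A_{\bsell}}Z(\bsk)a_{\bsk}$, and its conditional variance is at most $W_{\bsell}$. By Lemma~\ref{lem:hits}(b), Cauchy--Schwarz and $\sum_{\bsk\in A_{\bsell}}p(\bsk)\le\Gamma\omega$,
$$\e|X^{(4)}_{\bsell}|^3\le\tau_{\bsell}\sigma_{\bsell}^2+\Gamma\sigma_{\bsell}^2\sum_{\bsk\in A_{\bsell}}p(\bsk)a_{\bsk}\le(\theta^{-1/2}+\Gamma^{3/2}\omega^{1/2})\sigma_{\bsell}^3.$$
The unconditional form of Lemma~\ref{lem:bonami} now gives
$$\e|X^{(4)}|^3\le C(\theta^{-1/2}+\omega^{1/2})\Lambda^{3/2}=C(\rho^{1/5}+\rho^{1/2})\Lambda.\qedhere$$
\end{proof}

The next lemma plays the role of a skewness bound. It shows that at a scale which the error rarely reaches, truncated odd moments are negligible compared to the truncated second moment.

\begin{lemma}\label{lem:odd}
Let $f\in\cg(d,h,J)$ and $b>0$. Then
\begin{equation}\label{eq:even}
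\e\phi(X^2/b^2)\ge c\min(\Lambda(b),1/\omega).
\end{equation}
Let $\psi\in C^3(\real)$ be odd, with $\psi$ and its first three derivatives bounded by $1$ in absolute value. If $\omega\Lambda(b)\le c_0$, then
\begin{equation}\label{eq:odd}
|\e\psi(X/b)|\le C\Lambda(b)\bigl(\omega\Lambda(b)\bigr)^{\beta/10}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\rho=\omega\Lambda(b)\le c_0$. Rescale $f$ to make $b=1$, and write $\Lambda=\Lambda(1)$. For $L\ge1$ we have $2\phi(x^2)\ge x^2/L^2-|x|^3/L^3$. Take $L=2K(1+V)^{1/2}$. Outside $\cb$, Lemma~\ref{lem:third} gives
$$2\e(\phi(X^2)\mid\cm)\ge\frac{\phi(V)}{4K^2}-\frac{\phi(V)^{3/2}}{8K^2}-B\ge\frac{\phi(V)}{8K^2}-B.$$
So $2\e\phi(X^2)\ge\Lambda/(8K^2)-C\rho^{1/5}\Lambda$. This proves \eqref{eq:even} when $\rho\le c_1$, for a small constant $c_1\le c_0$. If $\omega\Lambda(b)>c_1$, then increase $b$ until $\omega\Lambda(b)=c_1$. That can only decrease the left side of \eqref{eq:even}, which therefore holds in general.

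For \eqref{eq:odd}, again take $b=1$, and let $\tau=\Lambda^{\beta/5}\le1$, assuming $\Lambda>0$. We have $|\psi(x)-\psi'(0)x|\le|x|^3$ and $\e(X\mid\cm)=0$. So on $\{V\le\tau\}\setminus\cb$,
$$|\e(\psi(X)\mid\cm)|\le2K\tau^{1/2}\phi(V)+B.$$
On $\{V>\tau\}$ we use $\e(\psi(X^{\mathrm{sym}})\mid\cm)=0$ to get
$$|\e(\psi(X)\mid\cm)|\le\min(1,U^{1/2})\le(2\phi(U))^{1/2}.$$
By H\"older's inequality and Theorem~\ref{thm:outlier},
$$\e\bigl(\phi(U)^{1/2}\mathbf 1\{V>\tau\}\bigr)\le(C\Lambda^{1+\beta})^{1/4}(2\Lambda/\tau)^{3/4}\le C\Lambda^{1+\beta/10}.$$
In total, $|\e\psi(X)|\le C\Lambda^{1+\beta/10}+C\rho^{1/5}\Lambda\le C\Lambda\rho^{\beta/10}$.
\end{proof}

Now let $\hat\mu_1,\dots,\hat\mu_R$ be $R\ge2$ independent replicates, using $N=nR$ points in all. Let $\bsX\in\real^R$ be their vector of errors, and let $\Vert\cdot\Vert$ be the Euclidean norm. Let $\bsX^*$ be $\bsX$ with its entries multiplied by independent fair signs.

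\begin{theorem}\label{thm:compare}
Let the net have quality $t$ up to order $d$. Let $f\in L^2[0,1]^s$, $g\in\cg(d,h,J)$ and $b>0$. Suppose that $F\in C^3(\real^R)$ satisfies
\begin{equation}\label{eq:test}
\Bigl|\frac{\partial^iF}{\partial x_r^i}(\bsx)\Bigr|\le(b^2+\Vert\bsx\Vert^2)^{-i/2}\quad\text{for $0\le i\le3$ and $r\in1{:}R$}.
\end{equation}
Then
$$|\e F(\bsX)-\e F(\bsX^*)|\le C\delta^{\beta/11},\quad\text{where}\quad\delta=\frac1R+\frac JN+\frac{R\sigma^2(f-g)}{b^2}.$$
\end{theorem}
\begin{proof}
Write $\bsX=\bsG+\bsY$, where $\bsG$ and $\bsY$ are the errors for $g$ and $f-g$. We first show that for any $u>0$,
\begin{equation}\label{eq:small}
\Pr(\Vert\bsX\Vert^2\le2u^2)\le\exp\bigl(9-cR\min(\Lambda_g(u),1/\omega)\bigr)+\frac{R\sigma^2(f-g)}{u^2}.
\end{equation}
The event on the left implies that $\Vert\bsG\Vert\le3u$ or $\Vert\bsY\Vert\ge u$. Markov's inequality handles the second case. For the first, $e^{-x}\le1-\phi(x)$ gives $\Pr(\Vert\bsG\Vert\le3u)\le e^9(1-\e\phi(G_1^2/u^2))^R$, and we apply \eqref{eq:even}.

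Put $L=\log(1/\delta)/c$ with $c$ from \eqref{eq:small}. The theorem is trivial unless $\delta$ is small, so assume that $L\ge1$ and $\delta L\le c_0$. Because $\omega/R\le\delta$, we then have $\omega L/R\le c_0$.

If $\Lambda_g(b)\le L/R$, let $u=b$ and $\tilde F=F$. Otherwise choose $u>b$ with $\Lambda_g(u)=L/R$, and let $\tilde F(\bsx)=F(\bsx)\chi(\Vert\bsx\Vert^2/u^2)$. Here $\chi$ is a fixed smooth function that rises from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. By \eqref{eq:small} and $\Vert\bsX^*\Vert=\Vert\bsX\Vert$, replacing $F$ by $\tilde F$ changes each expectation by at most $C\delta$. In both cases $\Lambda_g(u)\le L/R$ and $|\partial^i\tilde F/\partial x_r^i|\le Cu^{-i}$ for $0\le i\le3$.

Following Lindeberg's method, we attach the random signs one entry at a time. Given the other entries, step $r$ changes the mean of $\tilde F$ by the mean of its odd part in $x_r$. That change is $C\e\psi(X_r/u)$ for some $\psi$ as in Lemma~\ref{lem:odd}. Every such $\psi$ satisfies
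$$|\psi(x+y)-\psi(x)-\psi'(0)y|\le|y|\min(2,|x|)+y^2\le|y|(5\phi(x^2))^{1/2}+y^2.$$
We have $\e Y_r=0$ and $\e Y_r^2/u^2\le\delta/R$. Jensen's inequality gives $\e\phi(G_r^2/u^2)\le\Lambda_g(u)$. So Cauchy--Schwarz and \eqref{eq:odd}, applied to $g$, yield
$$|\e\psi(X_r/u)|\le\frac CR\bigl(L(\delta L)^{\beta/10}+(\delta L)^{1/2}+\delta\bigr).$$
The sum over the $R$ steps is at most $C\delta^{\beta/11}$.
\end{proof}

\section{Coverage}\label{sec:cover}

Let $\bar\mu=\sum_r\hat\mu_r/R$ and $\hat\sigma^2=\sum_r(\hat\mu_r-\bar\mu)^2/(R-1)$. Efron \cite{efron} showed that for symmetric data, the $t$ statistic can be studied through a normalized sum of random signs. Theorem~\ref{thm:compare} lets us use his reduction. A coverage bound with the same factor $c_*$ has been obtained for randomized experiments in \cite{chen}.

We also consider the interval of Hartigan \cite{hart}, which inverts the sign-flip test. Let $\Pr_I$ refer to a uniformly random subset $I\subseteq1{:}R$, with the data held fixed. For $0<\alpha<1$ define
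\begin{align*}
A_-&=\inf\Bigl\{y\Bigm|{\Pr}_I\Bigl(\sum_{r\in I}(\hat\mu_r-y)\le0\Bigr)>\frac\alpha2\Bigr\},\quad\text{and}\\
A_+&=\sup\Bigl\{y\Bigm|{\Pr}_I\Bigl(\sum_{r\in I}(\hat\mu_r-y)\ge0\Bigr)>\frac\alpha2\Bigr\}.
\end{align*}
These are lower and upper quantiles of the subsample means.

\begin{theorem}\label{thm:cover}
Let the net have quality $t$ up to order $d$. Let $f\in L^2[0,1]^s$, $g\in\cg(d,h,J)$ and $w>0$, and put
$$\delta=\frac1R+\frac JN+\frac{\sigma^2(f-g)}{Rw^2}.$$
For $z>0$,
\begin{equation}\label{eq:student}
\Pr\Bigl(|\bar\mu-\mu|>\frac{z\hat\sigma}{\sqrt R}+w\Bigr)\le2c_*\Phi(-z)+C\delta^{\beta/44}.
\end{equation}
For $0<\eta\le1$ and $w'=w+\eta\hat\sigma/\sqrt R$,
\begin{equation}\label{eq:hart}
\Pr\bigl(\mu\notin[A_--w',A_++w']\bigr)\le\alpha+C\delta^{\beta/44}.
\end{equation}
The constants depend only on $d$, $t$, $h$ and, respectively, $z$ or $\eta$. If $f\in\cg(d,h,J)$, then both bounds hold with $w=0$ and $\delta=1/R+J/N$.
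\end{theorem}
\begin{proof}
We may assume that $\delta$ is small. Put $\zeta=\delta^{\beta/44}$. For $b>0$ and $\bsa\in\{0,1\}^R$, let $T_{\bsa}(\bsx)=\bsa^\tran\bsx/(b^2+\Vert\bsx\Vert^2)^{1/2}$. Leibniz's rule gives
\begin{equation}\label{eq:leib}
|\partial^iT_{\bsa}/\partial x_r^i|\le C(1+|T_{\bsa}|)(b^2+\Vert\bsx\Vert^2)^{-i/2},\qquad1\le i\le3.
\end{equation}
Write $T=T_{\bsone}(\bsX)$. From $(R-1)\hat\sigma^2=\Vert\bsX\Vert^2-(\bsone^\tran\bsX)^2/R$ we get
\begin{equation}\label{eq:sd}
R\hat\sigma^2+b^2\ge(b^2+\Vert\bsX\Vert^2)(1-T^2/R).
\end{equation}

For \eqref{eq:student}, take $b=Rw/z$. The event in question implies that $(\bsone^\tran\bsX)^2>z^2(R\hat\sigma^2+b^2)$. By \eqref{eq:sd} it then implies that $|T|>z':=z(1+z^2/R)^{-1/2}$. Choose a smooth even $H$ with values in $[0,1]$ that equals $0$ on $[0,z'-\zeta]$ and $1$ on $[z',\infty)$, with $|H^{(i)}|\le C\zeta^{-i}$. By \eqref{eq:leib}, $c\zeta^3H(T_{\bsone})$ satisfies \eqref{eq:test}. Theorem~\ref{thm:compare}, followed by Lemma~\ref{lem:known}(b) conditionally on $\bsX$, gives
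$$\Pr(|T|>z')\le2c_*\Phi(\zeta-z')+C\zeta^{-3}\delta^{\beta/11}\le2c_*\Phi(-z)+C\zeta.$$

For the rest of the proof take $b=Rw$. The same argument, with $H$ rising between $y$ and $2y$ and with Chebyshev's inequality for the signs, shows that
\begin{equation}\label{eq:tight}
\Pr(|T|>2y)\le y^{-2}+C\delta^{\beta/11}
\end{equation}
uniformly in $y\ge1$. In particular $\Pr(T^2>R/2)\le C\zeta$.

Let $\bsone_I$ be the indicator vector of $I$, and let $\Pi(\bsx)$ be the average over $I$ of $H_1(T_{\bsone_I}(\bsx))$. Here $H_1$ is smooth and falls from $1$ on $(-\infty,0]$ to $0$ on $[\eta/6,\infty)$. Suppose that $\mu<A_--w'$ and $T^2\le R/2$. The first condition gives $\Pr_I(\sum_{r\in I}X_r\le|I|w')\le\alpha/2$. When $|I|\ge R/4$, the second one and \eqref{eq:sd} give
$$|I|w'\ge\frac\eta4(R\hat\sigma^2+b^2)^{1/2}\ge\frac\eta6(b^2+\Vert\bsX\Vert^2)^{1/2}.$$
Since $\Pr_I(|I|<R/4)\le e^{-R/8}\le\zeta$, we conclude that $\Pi(\bsX)\le\alpha/2+\zeta$.

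On the other hand, $\Pi(\bsX^*)\ge\Pr_I(\sum_{r\in I}X_r^*\le0)$. This is the fraction of the $2^R$ sums $\sum_r\pm X_r$ that are at least as large as the randomly chosen one, $\sum_rX_r^*$. Hence $\Pr(\Pi(\bsX^*)\le u)\le u$ for $u\ge0$. Let $H_2$ fall smoothly from $1$ at $\alpha/2+\zeta$ to $0$ at $\alpha/2+2\zeta$, with $|H_2^{(i)}|\le C\zeta^{-i}$. By \eqref{eq:leib}, $c\zeta^3H_2(\Pi)$ satisfies \eqref{eq:test} for a constant $c$ depending on $\eta$. Theorem~\ref{thm:compare} gives
$$\Pr(\Pi(\bsX)\le\alpha/2+\zeta)\le\alpha/2+C\zeta.$$
Applying this also to $-f$ handles $A_+$ and proves \eqref{eq:hart}. For the last claim, take $g=f$ and let $w\downarrow0$.
\end{proof}

Upper quantiles of Student's $t$ distribution exceed the Gaussian ones. So \eqref{eq:student} bounds the miss probability of the usual level $1-\alpha$ interval, extended by $w$, by $3.18\alpha+o(1)$ as $\delta\to0$. The choice $z=2.42$ gives asymptotic coverage of at least $95$\%.

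\section{Examples}\label{sec:ex}

\subsection{Polynomials}

\begin{corollary}\label{cor:poly}
Let $f$ be a polynomial of total degree at most $d$. Then \eqref{eq:student} and \eqref{eq:hart} hold with $w=0$ and $\delta=1/R$, for every $s$, every $m$ and all generator matrices. Here $\beta\ge1/(36d^3)$, and the constants depend only on $d$ and on $z$ or $\eta$.
\end{corollary}
\begin{proof}
Because $x=1/2-\sum_{\ell\ge1}2^{-\ell-1}\wal_{2^{\ell-1}}(x)$, we have $\hat f(\bsk)=0$ when $\Vert\bskappa\Vert_0>d$. Thus $f\in\cg(d,d,0)$. The parameter $t$ entered our proofs only through Lemma~\ref{lem:third}. Here $X=X^{(1)}$, so that lemma holds for any net with $K=2^{3d/2}$, $B=0$ and $\cb$ empty.
\end{proof}

This includes the integrand $\prod_{j=1}^3x_j^2$ with the generator matrices that were constructed in \cite{skew} as an obstacle to small skewness.

The limit need not be Gaussian. Take $s=1$, $C_1=I_m$ and $f(x)=x$. Then $X=-\sum_{\ell>m}2^{-\ell-1}Z(2^{\ell-1})S(2^{\ell-1})$, with independent hits of probability $1/n$. Order the terms from all $R$ replicates by $\ell$ and then by replicate. Given the first hit, the later ones have expected total absolute size at most $2R/n$ times the size of the first. So if $R=o(n)$, one replicate dominates, and $\sqrt R|\bar\mu-\mu|/\hat\sigma\to1$ in probability. This is the single outlier situation described at the end of \cite{skew}. The left side of \eqref{eq:student}, with $w=0$, then tends to $1$ for every $z<1$. No constant below $1/(2\Phi(-1))>3.15$ can replace $c_*$ for all $z$.

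\subsection{Walsh polynomials}

For bounded $s$ and $t$, Theorem~\ref{thm:cover} applies with $w=0$ and $\delta\to0$ to all Walsh polynomials with $J=o(N)$ terms, as long as $R\to\infty$. To see that this range is sharp, let $J$ be a power of $2$ and let $f(\bsx)=\mathbf 1\{x_1<1/J\}$, which has $J$ terms. With probability at least $1-N/J$, all $N$ function values are zero and the $t$ interval misses $\mu$. So the conclusion fails for $J=O(N)$. This is the obstacle of Bahadur and Savage \cite{baha}, and it affects plain Monte Carlo in the same way.

\subsection{Jumps, kinks and finite smoothness}

Fix $\nu>0$. Let $P_\ell$ be the orthogonal projection onto functions that are polynomials of degree at most $\lfloor\nu\rfloor$ on each dyadic cube of side $2^{-\ell}$. Let
$$\ch_\nu=\bigl\{f\bigm|\Vert f\Vert_2\le1\text{ and }\Vert f-P_\ell f\Vert_2\le2^{-\nu\ell}\text{ for all }\ell\ge0\bigr\}.$$
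Up to a constant multiple, $\ch_\nu$ contains the H\"older functions of smoothness $\nu$. It also contains functions that have bounded second derivatives on pieces separated by finitely many Lipschitz hypersurfaces. For those, $\nu=1/2$ if there are jumps and $\nu=3/2$ if $f$ is Lipschitz, because the cubes meeting the surfaces have total volume $O(2^{-\ell})$.

\begin{corollary}\label{cor:besov}
For a digital $(t,m,s)$-net, $f\in\ch_\nu$ and $\lambda\ge1$, the bounds \eqref{eq:student} and \eqref{eq:hart} hold with
$$w=\lambda N^{-1/2-\nu/s}\quad\text{and}\quad\delta=1/R+\lambda^{-2s/(s+2\nu)}.$$
The constants depend only on $s$, $t$, $\nu$ and on $z$ or $\eta$.
\end{corollary}
\begin{proof}
Let $Q_i$ average over the dyadic cubes of side $2^{-i}$. For $L\ge0$, put $u_\ell=\lceil(\nu+1)(L-\ell)\rceil$ and $P_{-1}=0$, and define
$$g=\sum_{\ell=0}^LQ_{\ell+u_\ell}f_\ell,\qquad f_\ell=P_\ell f-P_{\ell-1}f.$$
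The Walsh indices in term $\ell$ have no bits beyond position $\ell+u_\ell$, and they have at most $\lfloor\nu\rfloor$ nonzero bits beyond position $\ell$. So $g$ has at most $\sum_\ell2^{s\ell}(1+su_\ell)^{\lfloor\nu\rfloor}\le C2^{sL}$ terms. Equivalence of norms for polynomials on a cube gives $\Vert f_\ell-Q_{\ell+u}f_\ell\Vert_2\le C2^{-u}\Vert f_\ell\Vert_2$. Because $\Vert f_\ell\Vert_2\le C2^{-\nu\ell}$, we get $\Vert f-g\Vert_2\le C2^{-\nu L}$.

For every $J>0$ we therefore have a $g$ with at most $J$ terms and $\Vert f-g\Vert_2\le CJ^{-\nu/s}$, taking $g=0$ for small $J$. Use \eqref{eq:gain} and Theorem~\ref{thm:cover} with $d=s$, $h=0$ and $J=N\lambda^{-2s/(s+2\nu)}$.
\end{proof}

The factor $\lambda$ may grow arbitrarily slowly. Apart from it, the margin is the optimal error rate of Bakhvalov \cite{bakh} for the whole budget of $N$ points. Its order cannot be reduced. Take the indicator of a dyadic cube of side $2^{-\ell}$, with $\ell$ the least integer such that $2^{s\ell}\ge100N$, and scale it to have norm $2^{-\nu\ell}$. This function is in $\ch_\nu$ and has $\mu\ge cN^{-1/2-\nu/s}$. With probability at least $0.99$, all of its sampled values are zero.

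\subsection{Gaussian random fields}

When $f$ is about equally rough at all scales, the margin is negligible compared to the width of the interval. The next result includes the Mat\'ern fields of every smoothness.

\begin{corollary}\label{cor:matern}
Let $f$ be the restriction to $[0,1]^s$ of a centered stationary Gaussian field, independent of the scrambles. Suppose that its spectral density lies between two positive multiples of $(1+\Vert\xi\Vert)^{-2\nu-s}$, where $\nu>0$. Use digital $(t,m,s)$-nets with $t$ and $s$ fixed, and let $m\to\infty$ and $R\to\infty$ in any way. Then with $w=0$, the probabilities in \eqref{eq:student} and \eqref{eq:hart}, conditionally on $f$, are at most $2c_*\Phi(-z)+o_p(1)$ and $\alpha+o_p(1)$.
\end{corollary}
\begin{proof}
Put $a^2=n^{-1-2\nu/s}$ and $J=nR^{1/2}$. For a plane wave of frequency $\xi$, the error of $P_\ell$ is at most $C\min(1,(2^{-\ell}\Vert\xi\Vert)^{\lfloor\nu\rfloor+1})$. Integrating its square against the spectral density gives $\e\Vert f-P_\ell f\Vert_2^2\le C2^{-2\nu\ell}$. The construction in Corollary~\ref{cor:besov} is linear in $f$, and its bounds hold in mean square. It yields $g$ with at most $J$ terms and $\e\sigma^2(f-g)\le Ca^2R^{-\nu/s}$.

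Next we bound $V$ from below. Let $\ell=\lfloor m/s\rfloor+1$. Because $s\ell>m$, for every $\cm$ there is a hit $\bsk$ with all $k_j<2^\ell$. The function $\wal_{\bsk}$, extended by zero, is constant on cubes of side $2^{-\ell}$. Its Fourier transform is a trigonometric polynomial times $s$ sinc factors. Each factor is at least $2/\pi$ on $[-\pi2^\ell,\pi2^\ell]^s$. By Parseval's identity, a fixed proportion of the squared norm of the transform lies in that box. Hence, given $\cm$, the Gaussian variable $\hat f(\bsk)$ has variance at least $c2^{-\ell(2\nu+s)}\ge ca^2$. Since $V\ge\hat f(\bsk)^2$, we have $\Pr(V\le\epsilon^2a^2)\le C\epsilon$ for $\epsilon>0$.

Fix $\epsilon\in(0,z)$. Except for a set of $f$ with probability at most $C\epsilon+o(1)$,
$$\Pr(V>\epsilon^2a^2\mid f)\ge1/2\quad\text{and}\quad\sigma^2(f-g)\le a^2R^{-\nu/(2s)}.$$
We condition on such an $f$, and the limits below are uniform over them. From $V_g^{1/2}\ge V^{1/2}-V_{f-g}^{1/2}$, we eventually have $\Pr(V_g\ge\epsilon^2a^2/4)\ge1/4$. With $u^2=Ra^2/\log R$, this gives $R\Lambda_g(u)\to\infty$. Also $R/\omega\to\infty$, so \eqref{eq:small} shows that $\Pr(\Vert\bsX\Vert>u)\to1$.

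Now take $w=a/(R^{1/2}\log R)$ in Theorem~\ref{thm:cover}. Then $\delta\to0$ and $Rw=o(u)$. By \eqref{eq:sd} and \eqref{eq:tight}, $R\hat\sigma^2\ge u^2/2$ with probability tending to one. Hence $w=o_p(\hat\sigma/\sqrt R)$. Applying \eqref{eq:student} with $z-\epsilon$ and \eqref{eq:hart} with $\eta/2$ absorbs the margin. Finally let $\epsilon\downarrow0$.
\end{proof}

\section{Discussion}\label{sec:disc}

Outliers from the scrambling matrices can prevent a central limit theorem for linearly scrambled nets. We have shown that they are nearly symmetric, so that they have only a limited effect on the coverage of self-normalized intervals. The remaining risk is the one that Monte Carlo also faces, of a feature too narrow for $N$ points to find. For polynomials of bounded degree, and in probability for Mat\'ern fields with $s$ and $t$ fixed, coverage bounds with no margin hold when $R$ grows arbitrarily slowly. Nearly the whole budget can then go into $n$.

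Our exponents are small, and we have not tried to optimize them or the constants. The bounds give no numerical guarantee at the values of $R$ used in \cite{ci4rqmc}. We have not shown that a single replicate is asymptotically symmetric, as was conjectured in \cite{skew}. Our argument avoids that question, because it needs symmetry only at scales that a replicate rarely reaches.

For a general integrand, the margin $w$ depends on an approximation error that the user may not know. We have not proved that it can be dropped for every analytic integrand, or for every jump across a smooth surface. By \eqref{eq:small}, that would follow from suitable lower bounds on $\Lambda_g$. The factor $c_*$ is nearly optimal over all $z$, but our example has $z$ near $1$. The worst case at $z=1.96$ may be much closer to the nominal $5$\%.

Finally, we have used infinite precision, and we have used base $2$ in an essential way. In an odd base, no change to the digital shift negates a Walsh function.

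\end{document}
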